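# Singular Sets of Planar Stochastic Control Problems and Analytic Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine where smoothness can fail in discounted stochastic control problems with two states and two unconstrained controls. The data are smooth, autonomous and periodic in the state. The noise is nondegenerate and uncontrolled, and the drift is an invertible affine function of the control. The running payoff has negative definite Hessian in the control and decreases superlinearly, with no other growth condition. We prove that the value function and the feedback derived from it are smooth outside a closed set of zero analytic capacity. Conversely, for any such dynamics, every closed periodic set of zero analytic capacity is exactly the singular set for some payoff. The value function is always Hölder continuous with exponent $1/2$, and this exponent is optimal.

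**Keywords** Optimal stochastic control · Hamilton–Jacobi–Bellman equation · Singular set · Analytic capacity · Cauchy transform

## 1 Introduction

Three lines of work bear on the smoothness of optimal controls: equations for the control itself, gradient estimates for the Hamilton–Jacobi–Bellman (HJB) equation, and Tonelli's theory of singular minimizers.

Josa-Fombellida and Rincón-Zapatero [1] showed that a smooth interior optimal Markov control solves a closed system of PDEs, provided that the diffusion is uncontrolled and the control acts in every direction. Their system is quadratic in the gradient of the control, whatever the growth of the Hamiltonian, and they point to this structure as a route to smooth optimal controls. In their theorems smoothness is a hypothesis. This raises the question of whether it holds automatically and, if not, on which sets it can fail.

The gradient estimates for the HJB equation that we know of restrict the Hamiltonian at large gradients. They require at most quadratic growth, as in [2, 3], or a condition relating the growth to the dependence on the state; see Lions [4], Armstrong and Tran [5], and Ley and Nguyen [6]. Such a condition is imposed even when the Hamiltonian is smooth, strictly convex and superlinear, as in Tu and Zhang [7]. Capuzzo Dolcetta et al. [8] obtain Hölder estimates from superquadratic coercivity.

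In the deterministic calculus of variations, Tonelli proved that minimizers of smooth, regular, superlinear problems are smooth outside a closed null set of times. Ball and Mizel [9] showed that this set can be nonempty, and Davie [10] showed that every closed null set occurs. Autonomous problems have no such singularities, by Clarke and Vinter [11]. Pure unrectifiability appears in the related study of universal singular sets by Csörnyei et al. [12].

The aim of this paper is to prove a stochastic counterpart of the Tonelli–Davie characterization. Our setting is the following:

(i) there are two states and two unconstrained controls, and the drift is an invertible affine function of the control;

(ii) the diffusion is nondegenerate and independent of the control;

(iii) the data are smooth, autonomous and periodic, and the payoff is discounted over an infinite horizon;

(iv) the running payoff has negative definite Hessian in the control and decreases superlinearly.

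Call a state *singular* if the value function is not Lipschitz in any neighborhood of it. Near every other state the value function turns out to be smooth, and the system of [1] holds. The main result, contained in Theorems 3.1 and 4.1, is as follows.

> *Fix the dynamics and the discount rate. In the setting (i)–(iv), a closed periodic set is the singular set for some running payoff if and only if it has zero analytic capacity.*

The possible singular sets are therefore the removable sets for bounded holomorphic functions. The four-corner Cantor set, repeated periodically, is one of them. A set containing a segment never is.

We also show that the value function is always $1/2$-Hölder, and that it may have no better exponent. Without noise it is always Lipschitz, because nearby states can be joined at unit speed. Thus nondegenerate noise can make the value function less regular.

The proofs use Tolsa's solution of the Painlevé problem [13, 14] and the $Tb$ theorem of Nazarov, Treil and Volberg [15]. The main new ingredient is Proposition 4.1. It constructs logarithmic potentials of small mass that are almost increasing in a fixed direction, with a definite slope on a given removable set. The closest result we know is [13, Theorem 1.3], which characterizes removable sets through infinite density or curvature of a measure, but gives no control of sign or direction.

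The paper is organized as follows. Section 2 presents the problem and the facts on analytic capacity that we use. Sections 3 and 4 prove, respectively, that zero capacity is necessary and sufficient. Section 5 concludes.

## 2 Control Problem

We identify $\mathbb R^2$ with $\mathbb C$. The open disc of center $x$ and radius $r$ is $B(x,r)$, the derivative in the real direction is $\partial_1$, and $dA$ is area measure. Smooth means $\mathcal C^\infty$. The constant $C$ may change from line to line.

Let $w$ be a $d$-dimensional Brownian motion. The state $\xi\in\mathbb R^2$ obeys

$$d\xi(s)=f(\xi(s),u(s))\,ds+\sigma(\xi(s))\,dw(s),\qquad \xi(0)=x, \tag{1}$$

with $u(s)\in\mathbb R^2$. The criterion to be maximized is

$$J(x;u)=\mathrm E\int_0^\infty e^{-\rho s}L(\xi(s),u(s))\,ds. \tag{2}$$

**Assumption A1** We have $\rho>0$ and $f(x,u)=f_0(x)+f_1(x)u$. The functions $f_0,f_1,\sigma$ are smooth and $\mathbb Z^2$-periodic. The matrices $f_1$ and $\sigma\sigma^{\mathrm T}$ are everywhere invertible.

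**Assumption A2** The function $L$ is smooth and $\mathbb Z^2$-periodic in $x$. The matrix $L_{uu}$ is negative definite, and $L(x,u)/|u|\to-\infty$ as $|u|\to\infty$, uniformly in $x$.

**Definition 2.1** (Admissible Control) A progressively measurable control $u$ is admissible if there are stopping times $\tau_j\uparrow\infty$ such that $u$ is bounded by a deterministic constant on each interval $[0,\tau_j)$.

This class contains the Markov controls of [1]. The value function is $V(x)=\sup_uJ(x;u)$.

**Definition 2.2** (Singular Set) The singular set $\Sigma$ consists of the points that have no neighborhood on which $V$ is Lipschitz. It is closed and periodic.

Put $H(x,p)=\max_u\{L(x,u)+p\cdot f(x,u)\}$. This is a *Tonelli Hamiltonian*: it is smooth and periodic in $x$, $H_{pp}$ is positive definite, and $H/|p|\to\infty$ uniformly in $x$ as $|p|\to\infty$. By Legendre duality, every Tonelli Hamiltonian arises from a payoff satisfying A2, namely $L=\min_p\{H-p\cdot f\}$. The HJB equation is

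$$\rho v=\tfrac12\operatorname{Tr}\{\sigma\sigma^{\mathrm T}\nabla^2v\}+H(x,\nabla v). \tag{3}$$

A *subsolution* will always mean a periodic $\mathcal C^2$ function satisfying (3) with $\le$ in place of $=$.

**Lemma 2.1** *Under A1 and A2, $V$ is the pointwise supremum of the subsolutions. It is also the supremum of $J$ over smooth periodic feedbacks.*

*Proof* Let $v$ be a subsolution. The maximizer defining $H(x,\nabla v(x))$ is continuous in $x$. Approximate it uniformly by a smooth periodic feedback $\phi$ that attains the maximum within $\varepsilon$. Itô's formula gives $J(x;\phi)\ge v(x)-\varepsilon/\rho$.

Conversely, restrict the maximum defining $H$ to $|u|\le k$. The resulting equation is semilinear and globally Lipschitz in the gradient, so it has a periodic $\mathcal C^2$ solution by standard elliptic theory [3]. This solution is a subsolution of (3). By Itô's formula it dominates $J(\cdot;u)$ whenever $|u|\le k$. Finally, $J(x;u1_{[0,\tau_j)})\to J(x;u)$ for every admissible $u$, because $L$ is bounded above and $L(\cdot,0)$ is bounded. □

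Where $V$ is smooth, let $\phi(x)$ be the maximizer defining $H(x,\nabla V(x))$. Following [1], set $\Gamma=-f_1^{-\mathrm T}L_u$ and $\mathcal H=L+\Gamma\cdot f$. Then $\nabla V=\Gamma(x,\phi)$, and differentiating (3) gives

$$\rho\,\Gamma(x,\phi)=\partial_x\Big(\mathcal H(x,\phi)+\tfrac12\operatorname{Tr}\{\sigma\sigma^{\mathrm T}\partial_x\Gamma(x,\phi)\}\Big), \tag{4}$$

where $\partial_x$ is the total derivative. This is the stationary form of system (20) in [1].

The *analytic capacity* of a compact set $E\subset\mathbb C$ is $\gamma(E)=\sup|F'(\infty)|$. The supremum is over holomorphic functions on $\mathbb C\setminus E$ with $|F|\le1$, and $F'(\infty)=\lim_{z\to\infty}z(F(z)-F(\infty))$. A closed set has zero analytic capacity if all its compact subsets do. Such a set has zero area.

For a finite positive measure $\mu$ with compact support, define

$$U^\mu(x)=-\int\log|x-\zeta|\,d\mu(\zeta),\qquad \mathsf C\mu(x)=\int\frac{d\mu(\zeta)}{x-\zeta},\qquad \mathsf C_r\mu(x)=\int_{|x-\zeta|\ge r}\frac{d\mu(\zeta)}{x-\zeta}.$$

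In the sense of distributions, $\Delta U^\mu=-2\pi\mu$ and $\bar\partial\,\mathsf C\mu=\pi\mu$. Also $\partial_1U^\mu=-\operatorname{Re}\mathsf C\mu$ and $|\nabla U^\mu|=|\mathsf C\mu|$ a.e. Put

$$\mathsf M\mu(x)=\sup_{r>0}\frac{\mu(B(x,r))}{r},\qquad \mathsf C_*\mu(x)=\sup_{r>0}|\mathsf C_r\mu(x)|,\qquad R(\mu)=\{\mathsf M\mu+\mathsf C_*\mu<\infty\}.$$

We use the following known result.

**Theorem 2.1** (Tolsa; Nazarov, Treil and Volberg) *Let $E$ be compact and let $\mu$ be as above.*

(a) *If $\gamma(E)>0$, then $E\cap R(\mu)\neq\emptyset$.*

(b) *If $\gamma(E)=0$, then $\mu(E\cap R(\mu))=0$.*

To locate these statements, recall that $\gamma(E)>0$ exactly when $E$ carries a nonzero measure of linear growth for which the Cauchy transform is bounded on $L^2$; see [13] and [14, Chaps. 4, 6]. With respect to such a measure, $\mathsf M$ and $\mathsf C_*$ map finite measures into weak $L^1$ [14, Chap. 2], which gives (a). If $\mu(E\cap R(\mu))>0$, then the restriction of $\mu$ to some subset of $E$ is such a measure, by [14, Theorem 8.13]; see also [16, Sect. 4]. This gives (b).

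We also need two elementary estimates. If $\mu'=\mu|_{B(x,2r)}$ and $\mu''=\mu-\mu'$, then

$$\int_{B(x,r)}|\mathsf C\mu'|\,dA\le2\pi r\,\mu(B(x,2r)),\qquad \sup_{B(x,r)}|\mathsf C\mu''-\mathsf C_{2r}\mu(x)|\le2\,\mathsf M\mu(x). \tag{5}$$

The first follows from Fubini's theorem. For the second, bound the difference of the kernels by $2r|x-\zeta|^{-2}$ and integrate.

Finally, we put (3) in a normal form. Apply the uniformization theorem to the torus with metric $(\sigma\sigma^{\mathrm T})^{-1}$. It gives a smooth diffeomorphism $y=\Phi(x)$ of the plane that turns $\mathbb Z^2$-periodicity into periodicity for a lattice $\Lambda$. It turns the second-order operator in (3) into $\lambda\Delta+b\cdot\nabla$, with $\lambda>0$ and $b$ smooth and periodic. After division by $\lambda$, the new Hamiltonian is

$$\lambda(y)^{-1}\big[b(y)\cdot p+H(x,\Phi'(x)^{\mathrm T}p)\big].$$

This substitution is a bijection between the two classes of Tonelli Hamiltonians. It preserves the existence of a lower bound $c|p|^2-C$ with $c>0$. The map $\Phi$ preserves subsolutions, smoothness and Hölder exponents. It also preserves zero analytic capacity [17].

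In all proofs we may therefore assume that the equation is

$$\rho(x)v=\Delta v+H(x,\nabla v), \tag{6}$$

where $\rho>0$ is smooth and $\Lambda$-periodic, $H$ is Tonelli, and $V$ is the supremum of the subsolutions of (6). We let $Q$ denote a closed period parallelogram.

## 3 Necessary Conditions

Our purpose in this section is to prove the following theorem.

**Theorem 3.1** (Necessary Conditions) *Let A1 and A2 hold. Then:*

(a) *$V$ is Hölder continuous with exponent $1/2$;*

(b) *outside $\Sigma$, the functions $V$ and $\phi$ are smooth and satisfy (3) and (4);*

(c) *$\Sigma$ has zero analytic capacity.*

We begin by approximating $V$. Put

$$\ell(x,u)=\min_p\{H(x,p)-p\cdot u\},\qquad H_k(x,p)=\max_{|u|\le k}\{\ell(x,u)+p\cdot u\}.$$

Then $\ell(x,0)\le H_k\le H_{k+1}\le H$. On any bounded set of $p$, we have $H_k=H$ for large $k$.

Let $V_k$ be the periodic $\mathcal C^2$ solution of (6) with $H_k$ in place of $H$. Each $V_k$ is a subsolution of (6), and each subsolution of (6) is a subsolution of the truncated equation for large $k$. The maximum principle therefore gives $V_k\uparrow V$.

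Evaluating the equation at the extrema of $V_k$ bounds $V_k$ independently of $k$. Hence there are a constant $K\ge1$ and a nondecreasing function $h\ge K$ such that every $v=V_k$ satisfies

$$|v|\le K,\qquad -h(|\nabla v|)\le\Delta v\le K. \tag{7}$$

We have no information on the growth of $h$.

Set $A=h(1)$ and $r_0=1/(2A)$. For every $x_0$, (7) implies

$$\begin{aligned}&v+A|x-x_0|^2\ \text{ has no local maximum in }B(x_0,r_0),\\ &v-K|x-x_0|^2\ \text{ is superharmonic.}\end{aligned} \tag{8}$$

Indeed, at such a maximum we would have $|\nabla v|\le1$ and $\Delta v\le-4A<-h(1)$.

**Lemma 3.1** *Every $\mathcal C^2$ function on the plane that satisfies (7) obeys $|v(x)-v(y)|\le C|x-y|^{1/2}$, where $C$ depends only on $K$ and $h(1)$.*

*Proof* Fix $x_0$ and $\varepsilon>0$, and put $R=r_0/2$. Consider the component containing $x_0$ of the open set

$$\{x\in B(x_0,r_0):v(x)+A|x-x_0|^2>v(x_0)-\varepsilon\}.$$

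By (8) it is not contained in $B(x_0,R)$. It therefore contains a polygonal path from $x_0$ to $\partial B(x_0,R)$.

Let $X$ be a Brownian motion started at $y\in B(x_0,R)$. Let $\tau$ be the first time it hits the path or the circle. In both cases

$$v(X_\tau)\ge v(x_0)-\varepsilon-(A+2K/R^2)|X_\tau-x_0|^2.$$

The superharmonicity in (8) then gives

$$v(y)\ge v(x_0)-\varepsilon-C\,\mathrm E|X_\tau-x_0|^2.$$

By the Beurling estimate [18, Chap. 3], for $|y-x_0|<r<R$ the probability that $X$ reaches $\partial B(x_0,r)$ before the path is at most $C(|y-x_0|/r)^{1/2}$. For smaller $r$ this bound on a probability is trivial. Thus

$$\mathrm E|X_\tau-x_0|^2=\int_0^R2r\,\mathrm P(|X_\tau-x_0|>r)\,dr\le C|y-x_0|^{1/2}.$$

Let $\varepsilon\to0$ and exchange $x_0$ and $y$. At distances of at least $R$, use $|v|\le K$. □

The next lemma uses the doubling method of Ishii and Lions [19]. As in the small perturbation theory of Savin [20], the equation is needed only at bounded gradients.

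**Lemma 3.2** *Let $v\in\mathcal C^2$ satisfy (7), and let $N\ge1$. If $\operatorname{osc}_{B(z,r)}v\le Nr$ and $r\,h(8N)\le1$, then $|\nabla v(z)|\le6N$.*

*Proof* On the closed unit disc, $\tilde v(x)=v(z+rx)/r$ has oscillation at most $N$, and $|\Delta\tilde v|\le r\,h(|\nabla\tilde v|)$. Let $\psi(s)=s-s^2/4$ and

$$\Psi(x,y)=\tilde v(x)-\tilde v(y)-6N\psi(|x-y|)-N|x|^2-N|y|^2.$$

Suppose that $\Psi$ has a positive maximum at $(x,y)$. Then $x\ne y$, both points are interior, and $|\nabla\tilde v|\le8N$ at both.

Let $e=(x-y)/|x-y|$, and let $e'$ be a unit vector orthogonal to $e$. Adding the second derivatives of $\Psi$ in the directions $(e,-e)$ and $(e',e')$ gives

$$\Delta\tilde v(x)-\Delta\tilde v(y)+12N-8N\le0.$$

Hence $4N\le2r\,h(8N)\le2$, a contradiction. So $\Psi\le0$. Take $y=0$ and let $x\to0$. □

*Proof of Theorem 3.1* Lemma 3.1 gives (a) and shows that $V_k\to V$ uniformly.

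Suppose next that a point $x$ satisfies

$$\liminf_{r\to0}\ r^{-1}\operatorname{osc}_{B(x,r)}V<\infty. \tag{9}$$

Choose $N\ge1$, and then $r$, with $\operatorname{osc}_{B(x,2r)}V<Nr$ and $r\,h(8N)\le1$. For large $k$, Lemma 3.2 applies to $V_k$ at every point of $B(x,r)$. Thus $|\nabla V_k|\le6N$ there, and $x\notin\Sigma$.

For large $k$, the function $V_k$ then solves (6) itself in $B(x,r)$. Interior $W^{2,q}$ and Schauder estimates show that $V$ is a smooth solution of (6) in this disc. Every point outside $\Sigma$ satisfies (9), so (b) follows.

For (c) we use Lebesgue's argument for functions obeying a maximum and a minimum principle. Let $r<s<2r<r_0$. By (8),

$$\operatorname{osc}_{B(x,r)}V_k\le\operatorname{osc}_{\partial B(x,s)}V_k+(A+K)s^2\le\int_{\partial B(x,s)}|\nabla V_k|+Cr^2.$$

Since $\Delta V_k\le K$ and $\int_Q\Delta V_k\,dA=0$, the Laplacians are bounded in $L^1(Q)$. Integration by parts gives

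$$\int_Q|\nabla(V_k-V_l)|^2\,dA\le C\|V_k-V_l\|_\infty,$$

so $\nabla V_k\to\nabla V$ in $L^2(Q)$. Averaging the oscillation estimate over $s$ and letting $k\to\infty$, we obtain

$$r^{-1}\operatorname{osc}_{B(x,r)}V\le r^{-2}\int_{B(x,2r)}|\nabla V|\,dA+Cr. \tag{10}$$

Let $E\subset\Sigma$ be compact and let $D$ be an open disc containing $E$. By (7),

$$\mu=(2\pi)^{-1}(K-\Delta V)|_D$$

is a finite positive measure. The function $V-U^\mu$ has constant Laplacian in $D$. Therefore $|\nabla V|\le|\mathsf C\mu|+C$ a.e. near $E$.

By (5), for $x\in E$ and small $r$, the right side of (10) is at most

$$C\big(1+\mathsf M\mu(x)+\mathsf C_*\mu(x)\big).$$

Since (9) fails at every point of $E$, we get $E\cap R(\mu)=\emptyset$. Theorem 2.1(a) gives $\gamma(E)=0$. □

**Remark 3.1** A Markov control of class $\mathcal C^{1,2}$ that is optimal from every initial condition, as assumed in [1], exists if and only if $\Sigma=\emptyset$. If $\Sigma=\emptyset$, Itô's formula shows that $\phi$ is optimal. Conversely, suppose that such a control exists. By the Markov property, $e^{-\rho t}V(x)$ solves, in each bounded cylinder, the linear parabolic Dirichlet problem associated with that control, with its own continuous boundary values. Interior Schauder estimates make $V$ locally Lipschitz.

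**Remark 3.2** (Finite Horizon) Consider the undiscounted problem on $[0,T]$ with the same $f,\sigma,L$ and a smooth periodic terminal payoff $S$. Statements (a) and (c) hold for each function $V(t,\cdot)$.

Indeed, in normal coordinates the approximations solve

$$\partial_tV_k+\lambda\big(\Delta V_k+H_k(x,\nabla V_k)\big)=0,\qquad V_k(T,\cdot)=S,$$

and they increase to $V$ as before. Comparison with $S\pm C(T-t)$, and then with time translates, gives $|\partial_tV_k|\le C$ uniformly in $k$. Each $V_k(t,\cdot)$ therefore satisfies (7). The proofs of (a) and (c) use only (7), periodicity and convergence.

## 4 Sufficient Conditions

The main objective of this section is the converse of Theorem 3.1(c). As in the deterministic constructions of [9, 10], we prescribe a singular solution and fit the problem to it. By (7), the Laplacian of this solution must be bounded above. To obtain a smooth Hamiltonian, we will make its gradient tend to infinity along *every* approach to the singular set.

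The first step shows that a one-sided bound on one component of a Cauchy transform controls both maximal functions.

**Lemma 4.1** *Let $\mu$ be a finite positive measure with compact support. Suppose that $\operatorname{Re}\mathsf C\mu\le c$ a.e. in an open set $\Omega$, where $c\ge0$. Then $\mu(\Omega\setminus R(\mu))=0$.*

*Proof* *Step 1: truncation.* Put $F=c-\mathsf C\mu$. In $\Omega$ we have $\operatorname{Re}F\ge0$ and $\bar\partial F=-\pi\mu$. For integers $m\ge1$, define on $\Omega$

$$F_m=\frac{mF}{m+F}=m-\frac{m^2}{m+F}.$$

Since $|m+F|\ge\max\{m,|F|\}$, we have $|F_m|\le\min\{m,|F|\}$. In particular, $F_m\to F$ in $L^1_{\rm loc}(\Omega)$.

Let $F^\varepsilon$ and $\mu^\varepsilon$ be mollifications by a nonnegative kernel. On a compact subset of $\Omega$ and for small $\varepsilon$, we have $\operatorname{Re}F^\varepsilon\ge0$ and

$$\bar\partial\,\frac{mF^\varepsilon}{m+F^\varepsilon}=-\pi\,\frac{m^2}{(m+F^\varepsilon)^2}\,\mu^\varepsilon.$$

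The fraction on the right has modulus at most one. Letting $\varepsilon\to0$ gives $|\langle\bar\partial F_m,\varphi\rangle|\le\pi\int|\varphi|\,d\mu$ for all test functions $\varphi$ in $\Omega$. Thus

$$\bar\partial F_m=-\pi b_m\mu\quad\text{in }\Omega,\qquad |b_m|\le1.$$

As $m\to\infty$, $b_m\mu\to\mu$ as distributions in $\Omega$. Since $1-\operatorname{Re}b_m\ge0$, it follows that $\operatorname{Re}b_m\to1$ in $L^1_{\rm loc}(\Omega,\mu)$.

By the differentiation theorem for Radon measures, for $\mu$-almost every $x\in\Omega$ there are $m$ and $r_1>0$ such that $B(x,2r_1)\subset\Omega$ and

$$\int_{B(x,r)}\operatorname{Re}b_m\,d\mu\ge\tfrac12\mu(B(x,r))>0,\qquad 0<r\le r_1. \tag{11}$$

Fix such $x,m,r_1$, and write $B_r=B(x,r)$. We show that $x\in R(\mu)$.

*Step 2: density.* For $r\le r_1$, let

$$\varphi(z)=(1-|z-x|/r)_+=r^{-1}\int_0^r1_{B_s}(z)\,ds.$$

By (11), $\operatorname{Re}\int\varphi b_m\,d\mu\ge\mu(B_{r/2})/4$. Moreover,

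$$\pi\int\varphi b_m\,d\mu=\int F_m\,\bar\partial\varphi\,dA.$$

We have $|\bar\partial\varphi|=1/(2r)$ a.e. in $B_r$, and $\int Z\,\bar\partial\varphi\,dA=0$ for every bounded holomorphic function $Z$ on $B_r$. Hence, for every such $Z$,

$$\mu(B_{r/2})\le\frac{2}{\pi r}\int_{B_r}|F_m-Z|\,dA. \tag{12}$$

Taking $Z=0$ gives $\mu(B_{r/2})\le2mr$. Therefore $M:=\mathsf M\mu(x)$ is finite.

*Step 3: doubling scales.* Let $\mu',\mu''$ be as in (5), and put $t=|\mathsf C_{2r}\mu(x)|$. Suppose that $t\ge2(m+c+2M)$. By (5), $|m+c-\mathsf C\mu''|\ge t/2$ on $B_r$. We may then take

$$Z=m-\frac{m^2}{m+c-\mathsf C\mu''},$$

for which

$$|F_m-Z|=\frac{m^2|\mathsf C\mu'|}{|m+F|\,|m+c-\mathsf C\mu''|}\le\frac{2m}{t}|\mathsf C\mu'|.$$

Now (12) and (5) give $t\,\mu(B_{r/2})\le8m\,\mu(B_{2r})$. In all cases, therefore,

$$\mu(B_{2r})\le16\,\mu(B_{r/2})\quad\Longrightarrow\quad|\mathsf C_{2r}\mu(x)|\le\max\{128m,\ 2(m+c+2M)\}. \tag{13}$$

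*Step 4: other scales.* We use the usual decay of densities between doubling scales; compare [14]. Let $s_j=4^{-j}r_1$ and $a_j=\mu(B_{s_j})$. Call $j$ good if $j=0$ or $a_j\le16a_{j+1}$. By (13), the numbers $\mathsf C_{s_j}\mu(x)$ are bounded over good $j$. If $l$ is not good, then $a_{l+1}/s_{l+1}\le\frac14a_l/s_l$.

Given $s_{j+1}\le s\le s_j$, let $i$ be the largest good index with $i\le j$. Then

$$|\mathsf C_s\mu(x)-\mathsf C_{s_i}\mu(x)|\le\sum_{l=i}^j\frac{a_l}{s_{l+1}}\le4\Big(M+\frac43M\Big).$$

Thus $\mathsf C_*\mu(x)<\infty$. □

We now dualize. The use of the Hahn–Banach theorem in problems on analytic capacity follows Davie and Øksendal [21]. Densities are identified with the measures they define.

**Proposition 4.1** (Almost Monotone Potentials) *Let $E$ be compact with $\gamma(E)=0$, let $\Omega\supset E$ be bounded and open, and let $\varepsilon>0$. There is a nonnegative $\nu\in\mathcal C_c^\infty(\Omega)$ such that*

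$$\int\nu\,dA\le\varepsilon,\qquad\partial_1U^\nu\ge-\varepsilon\ \text{ on }\mathbb C,\qquad\partial_1U^\nu>1\ \text{ on }E.$$

*Proof* In the real Banach space $\mathcal C(\overline\Omega)$, consider the convex sets

$$\mathcal X=\Big\{\partial_1U^\nu:\ \nu\in\mathcal C_c^\infty(\Omega),\ \nu\ge0,\ \int\nu\,dA\le\varepsilon\Big\},$$

$$\mathcal Y=\{g:\ g>-\varepsilon\text{ on }\overline\Omega,\ g>1\text{ on }E\}.$$

Suppose that they are disjoint. Since $\mathcal Y$ is open, there are a nonzero signed measure $\mu$ on $\overline\Omega$ and a number $c$ such that

$$\sup_{g\in\mathcal X}\int g\,d\mu\le c\le\inf_{g\in\mathcal Y}\int g\,d\mu.$$

The set $\mathcal Y$ is stable under addition of nonnegative functions, so $\mu\ge0$. Since $0\in\mathcal X$, we have $c\ge0$. The infimum equals $\mu(E)-\varepsilon\mu(\overline\Omega\setminus E)$. It is nonnegative and $\mu\neq0$, so $\mu(E)>0$.

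The Cauchy kernel is odd, and Fubini's theorem gives

$$\int\partial_1U^\nu\,d\mu=\int\nu\operatorname{Re}\mathsf C\mu\,dA.$$

It follows that $\operatorname{Re}\mathsf C\mu\le c/\varepsilon$ a.e. in $\Omega$. Lemma 4.1 now gives $\mu(E\cap R(\mu))=\mu(E)>0$, contrary to Theorem 2.1(b).

Hence some $\partial_1U^\nu\in\mathcal X$ belongs to $\mathcal Y$. This function is harmonic outside $\overline\Omega$ and vanishes at infinity. The minimum principle extends the bound $\partial_1U^\nu\ge-\varepsilon$ to the whole plane. □

For the rest of the construction, $\Sigma_0$ is a nonempty closed periodic set of zero analytic capacity, and $d_0(x)=\operatorname{dist}(x,\Sigma_0)$.

**Lemma 4.2** *For any $\delta,\eta\in(0,1)$, there is a smooth periodic function $g$ such that:*

(a) *$|g|\le\eta$, $\partial_1g\ge-\eta$ and $\Delta g\le\eta$ everywhere;*

(b) *$\partial_1g>1/2$ on $\Sigma_0$;*

(c) *on $\{d_0\ge\delta\}$, all derivatives of $g$ of order at most $2+1/\delta$ have absolute value at most $\eta$.*

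*Proof* Put $E=\Sigma_0\cap Q$. Fix $\chi\in\mathcal C_c^\infty(\mathbb C)$ with $0\le\chi\le1$, equal to one within distance one of $E$. Apply Proposition 4.1 with $\Omega=\{\operatorname{dist}(\cdot,E)<\delta/2\}$, and write $U=U^\nu$.

On the support of $\chi$ we have $U\ge-C\varepsilon$. Since $\partial_1U\ge-\varepsilon$, we also have

$$U(x)\le\varepsilon+\int_0^1U(x+s)\,ds\le C\varepsilon.$$

The last inequality holds because the integral of the logarithmic kernel over a unit segment is bounded above, uniformly in the pole.

Where $\operatorname{dist}(x,E)\ge\delta$, each derivative of $U$ of positive order is $O(\varepsilon)$, with a constant depending only on $\delta$ and the order. This region contains the supports of the derivatives of $\chi$. Also $\Delta U\le0$ everywhere.

The sum $g(x)=\sum_{\omega\in\Lambda}(\chi U)(x+\omega)$ has a bounded number of nonzero terms at each point. For small $\varepsilon$, it therefore satisfies (a)–(c). □

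**Definition 4.1** (Profile) A continuous periodic function $g$, smooth outside $\Sigma_0$, is a profile for $\Sigma_0$ if:

(P1) $\Delta g$ is bounded above outside $\Sigma_0$;

(P2) $\partial_1g(x)\to+\infty$ as $d_0(x)\to0$ with $x\notin\Sigma_0$;

(P3) $(g(x)-g(x-s))/s\to+\infty$ as $s\downarrow0$, for every $x\in\Sigma_0$.

A profile determines a Hamiltonian as follows. Put $\kappa=\min e^g$ and $v=c_1-e^{-g}$. Outside $\Sigma_0$,

$$-\Delta v=e^g|\nabla v|^2-e^{-g}\Delta g.$$

By (P1), we can fix the constant $c_1$ so large that

$$a:=\rho v-\Delta v-\kappa|\nabla v|^2\ge0\quad\text{outside }\Sigma_0.$$

Let $\beta$ be smooth, convex and nondecreasing, with $\beta=0$ on $(-\infty,1/2]$ and $\beta(1)=1$. Define

$$H(x,p)=\kappa|p|^2+a(x)\,\beta\Big(\frac{1+|p|^2}{1+|\nabla v(x)|^2}\Big), \tag{14}$$

where the second term is set equal to zero for $x\in\Sigma_0$.

**Lemma 4.3** *For every profile, (14) is a Tonelli Hamiltonian with $H\ge\kappa|p|^2$. The function $v$ solves (6) outside $\Sigma_0$, and the corresponding value function satisfies $V\le v$.*

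*Proof* By (P2), for $p$ in any bounded set, the second term of (14) vanishes for all $x$ near $\Sigma_0$. Hence $H$ is smooth, however fast $a$ grows. That term is nonnegative and convex in $p$, so $H$ is Tonelli. The equation holds by the definition of $a$.

Let $z$ be a subsolution, and let $z-v$ attain its maximum at $x$. Then

$$v(x)-v(x-s)\le z(x)-z(x-s)\le Cs\qquad(s>0).$$

By (P3), $x\notin\Sigma_0$. At $x$ we therefore have $\nabla z=\nabla v$ and $\rho(z-v)\le\Delta(z-v)\le0$. Thus $z\le v$ everywhere, and $V\le v$. □

The reverse inequality needs a separate argument, since bounded controls must be able to approach the payoff $v$. We obtain it by building the profile on widely separated scales.

**Theorem 4.1** (Sufficient Conditions) *Let $f,\sigma,\rho$ satisfy A1, and let $\Sigma_0$ be any closed periodic set of zero analytic capacity. There is a payoff $L$ satisfying A2 whose singular set is exactly $\Sigma_0$. It can be chosen with $|L(x,u)|\le C(1+|u|^2)$.*

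*Proof* It suffices to construct a Tonelli Hamiltonian in (6) with the required singular set and with $H\ge\kappa|p|^2$ for some $\kappa>0$. The bound on $L$ then follows by Legendre duality. If $\Sigma_0=\emptyset$, take $H=|p|^2$, for which $V=0$. Assume that $\Sigma_0\ne\emptyset$.

*Step 1: the profile.* We choose $\delta_j$ and $\eta_j$ inductively, starting with $\delta_1=\eta_1=1/2$. Let $g_j$ be given by Lemma 4.2 for $\delta_j,\eta_j$, and put

$$G_j=g_1+\dots+g_j,\qquad m_j=1+\|G_j\|_{\mathcal C^2},\qquad\theta_j=2^{-j}m_j^{-3}.$$

The periodic solution of $\rho z-\Delta z=q$ satisfies $\|z\|_{\mathcal C^1}\le C\|q\|_{L^3(Q)}$. The set $\Sigma_0$ is closed and has zero area. We can therefore choose $\delta_{j+1}\le\delta_j/2$ and smooth periodic functions $q_j\ge0$ and $z_j$ such that

$$q_j\ge jm_j^2\ \text{ on }\{d_0\le\delta_{j+1}\},\qquad\rho z_j-\Delta z_j=q_j,\qquad\|z_j\|_{\mathcal C^1}\le\theta_j. \tag{15}$$

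Set $\eta_{j+1}=\frac12\min\{\eta_j,\theta_j\}$. This completes the induction. Note that $\sum_j\eta_j\le1$ and $\sum_{i>j}\eta_i\le\theta_j$.

The series $g=\sum_jg_j$ converges uniformly. It converges with all derivatives on compact sets disjoint from $\Sigma_0$, and there $\Delta g\le1$.

We have $\partial_1G_j>j/2$ near $\Sigma_0$. All difference quotients of $g-G_j$ in the real direction are at least $-1$. Since $j$ is arbitrary, (P2) and (P3) follow. Thus $g$ is a profile. Let $v$ and $H$ be the associated functions.

*Step 2: smooth subsolutions converging to $v$.* Put

$$v_j=c_1-e^{-G_j},\qquad y_j=v_j-z_j.$$

These functions are smooth and periodic, and they converge uniformly to $v$. We claim that, for large $j$,

$$\rho y_j-\Delta y_j\le H(x,\nabla y_j)+C2^{-j}\quad\text{everywhere}. \tag{16}$$

Here and below, $C$ is independent of $j$.

Suppose first that $d_0(x)\le\delta_{j+1}$. Since $|G_j|\le1$, we have $\rho v_j-\Delta v_j\le Cm_j^2$. By (15), the left side of (16) is at most $(C-j)m_j^2$. This is negative for large $j$, while $H\ge0$.

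Suppose next that $d_0(x)>\delta_{j+1}$. In this region $g-G_j$ and its derivatives up to order two are $O(\theta_j)$. Consequently,

$$|\nabla y_j-\nabla v|\le C\theta_jm_j,\qquad|v_j-v|+|\Delta v_j-\Delta v|\le C\theta_jm_j^2.$$

Also $|\nabla v|\le Cm_j$ and $a\le Cm_j^2$, so (14) gives $|H_p(x,\nabla v)|\le Cm_j^2$. By convexity,

$$H(x,\nabla y_j)\ge H(x,\nabla v)-C\theta_jm_j^3=\rho v-\Delta v-C2^{-j}.$$

Since $q_j\ge0$, we also have $\rho y_j-\Delta y_j\le\rho v-\Delta v+C2^{-j}$. This proves (16).

It follows that $y_j-C2^{-j}/\min\rho$ is a subsolution. Letting $j\to\infty$ gives $V\ge v$, and Lemma 4.3 gives $V=v$. This function is smooth outside $\Sigma_0$. By (P3), it is not Lipschitz near any point of $\Sigma_0$. □

Known descriptions of the sets of zero analytic capacity turn the two theorems into geometric criteria. Let $c(x,y,z)$ be the reciprocal of the radius of the circle through $x,y,z$, with value zero for collinear points.

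**Corollary 4.1** *Fix data satisfying A1, and let $\Sigma_0$ be closed and periodic. Then $\Sigma_0$ is the singular set for some payoff satisfying A2 if and only if it carries no nonzero, compactly supported positive measure $\mu$ such that*

$$\mu(B(x,r))\le r\ \text{ for all }x,r,\qquad\iiint c^2\,d\mu\,d\mu\,d\mu<\infty.$$

*If $\Sigma_0$ has locally finite length, it is such a singular set exactly when it meets every rectifiable curve in a set of zero length. Under A1 and A2, every singular set is totally disconnected and has Hausdorff dimension at most one.*

*Proof* Combine Theorems 3.1 and 4.1 with [13, Theorem 1.2] for the first assertion, with David's theorem [22] for the second, and with [14, Chap. 1] for the third. □

The construction (14) also shows that the exponent in Theorem 3.1(a) is optimal.

**Theorem 4.2** (Optimal Exponent) *For any data satisfying A1, there is a payoff satisfying A2 whose value function is not Hölder continuous with any exponent greater than $1/2$.*

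*Proof* For $1/2<\alpha<1$, consider $-\operatorname{Re}(-z)^\alpha$, with the principal branch, extended continuously to $\mathbb C$. It is superharmonic, being locally the minimum of two harmonic functions along the positive real axis. Off that axis, its gradient has length $\alpha|z|^{\alpha-1}$ and makes an angle of at most $(1-\alpha)\pi<\pi/2$ with the real direction.

Average this function over sufficiently small rotations, using a smooth weight. The result $P_\alpha$ is superharmonic, homogeneous of degree $\alpha$, and smooth outside the origin. It satisfies $\partial_1P_\alpha\ge c_\alpha|z|^{\alpha-1}$ with $c_\alpha>0$. In particular, $P_\alpha(-1)<0<P_\alpha(1)$.

Take $\alpha_j\downarrow1/2$. Choose $\varepsilon_j>0$ so small that $\sum_j\varepsilon_jP_{\alpha_j}$ converges locally uniformly, and with all derivatives away from the origin. Multiply the sum by a cutoff of small support that equals one near the origin, and extend it periodically. This gives a profile for $\Sigma_0=\Lambda$. Let $v$ and $H$ be the associated functions. For each $j$ there is $c_j'>0$ with

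$$v(s)-v(0)\ge c_j's^{\alpha_j}\quad\text{for small }s>0. \tag{17}$$

Suppose that $V$ is Hölder continuous with an exponent greater than $1/2$. By (17), $v-V$ does not attain its maximum on $\Lambda$. The functions $V_k$ of Sect. 3 converge uniformly to $V$. Hence, for large $k$, the maximum points of $v-V_k$ stay a fixed distance away from $\Lambda$.

At these points $\nabla V_k=\nabla v$ is bounded independently of $k$, so $H_k=H$ there for large $k$. Subtracting the equations gives $\rho(v-V_k)=\Delta(v-V_k)\le0$ at a maximum point. Thus $v\le V$, and $V=v$ by Lemma 4.3. This contradicts (17). □

## 5 Conclusions

For planar periodic discounted problems satisfying A1 and A2, the system of [1] always holds outside a set of zero analytic capacity, and no smaller class of exceptional sets suffices. In particular, its quadratic structure does not by itself yield a smooth optimal Markov control, even with smooth data and nondegenerate noise. The smoothness hypothesis of [1] amounts to the emptiness of the singular set.

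The characterization uses dimension two in both directions: through paths and circles in Sect. 3, and through holomorphic functions in Lemma 4.1. For a finite horizon we have proved only necessity. Whether every set of zero analytic capacity can arise in finite time from a smooth terminal payoff is left open.
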